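\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\newcommand{\Rin}{\mathcal{R}_{\sf i}}
\newcommand{\Rout}{\mathcal{R}_{\sf o}}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Poisson Two-Way Channel With High Independent Dark Currents: A Converse Beyond Shannon's Outer Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A terminal of a full-duplex optical link may adapt its waveform to the photons it has received. Seo, Chaaban, Varshney, and Alouini showed that this gains at most $O(s^{-2})$ on the Poisson two-way channel, where $s$ is the ratio of dark current to peak power. Shannon's outer bound reduces the estimate to $O(s^{-3})$, and no further when both duty cycle limits are below one half. We prove that if the two dark currents are independent, then the gain in every weighted sum rate with fixed positive weights is $O(s^{-7/2}\log s)$. These weighted sum capacities are thereby determined through order $s^{-3}$. The independence assumption cannot simply be dropped: with a common dark current and duty cycle limits below one half, they exceed Shannon's inner bound by $\Theta(s^{-3})$.
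\end{abstract}

\section{Introduction}\label{sec:intro}
Full-duplex links carry traffic in both directions at once, so each transmitter sees a noisy record of the other's signal while its own message is still being sent. Using this record, which is called \emph{adaptation}, complicates the encoder. A designer therefore wants to know how much rate is given up by ignoring it.

Shannon \cite{Shannon1961} formalized the question through the \emph{two-way channel} (TWC). His inner bound uses independent inputs and needs no adaptation, while his outer bound admits every joint input law. They agree for the Gaussian TWC \cite{Han1984}, for injective semi-deterministic TWCs \cite{SeoCVA2020}, and under several symmetry conditions \cite{WengSAL2019}; nearly symmetric channels are treated in \cite{WengAL2020}. When they differ, one must decide how much dependence between the inputs a code can afford. This is the subject of the outer bounds of Zhang, Berger, and Schalkwijk \cite{ZhangBS1986} (see \cite{Gonzalez2027} for a recent evaluation), Hekstra and Willems \cite{HekstraW1989}, and Gohari and Kramer \cite{GohariK2020}.

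The standard model of direct-detection optical links is the Poisson channel, whose one-way \cite{Davis1980,Wyner1988} and multiple-access \cite{LapidothS1998} capacities are known. Its two-way version was introduced by Seo, Chaaban, Varshney, and Alouini \cite{SeoCVA2020}. Let $s$ be the ratio of dark current to peak power, so that rates are of order $s^{-1}$ for large $s$. By comparing Shannon's inner bound with the rectangle of one-way capacities, \cite[Thm.~6]{SeoCVA2020} shows that adaptation gains $O(s^{-2})$. We know of no sharper estimate in the literature. However, a short calculation with Shannon's outer bound gives $O(s^{-3})$ (Prop.~\ref{prop:shannon}), and we take this as the benchmark to be improved.

The results of this paper are the following.
\begin{itemize}
\item For large independent dark currents, we bound the covariance of the two inputs of any adaptive code in terms of the rate that the code wastes (Thm.~\ref{thm:cov}).
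\item We deduce that, for such dark currents, every weighted sum capacity with weights in $[\eta,1]$ is within $O(\eta^{-1/2}s^{-7/2}\log s)$ of Shannon's inner bound (Thm.~\ref{thm:main}, the main result). For duty cycle limits below $1/2$, this gives an explicit three-term expansion (Cor.~\ref{cor:exp}), whose third term is strictly smaller than that of Shannon's outer bound.
\item For the same duty cycle limits, we show that the gap is of order exactly $s^{-3}$ if the dark current is common to both receivers (Thm.~\ref{thm:common}). Hence no bound that depends only on the two marginal channels, such as those of \cite{SeoCVA2020,WengAL2020} or Shannon's outer bound, can yield Thm.~\ref{thm:main}.
\end{itemize}

Two known ideas enter the converse. One is to supply an extra output that makes the inputs conditionally independent \cite{HekstraW1989}. The other is to replace a receiver, one letter at a time, by a less noisy \cite{KornerM1977} auxiliary receiver \cite{GohariN2022}. What we add is a version of the replacement that tolerates feedback of the replaced outputs, and a chain of auxiliary receivers that connects the two ideas.

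\section{System Model and Preliminaries}\label{sec:model}
\subsection{Channel Model}
Let $A$ be the peak power and $\lambda_0$ the dark current intensity. We rescale time so that $A=1$ and the dark current is $s=\lambda_0/A$; for general $A$, all rates are multiplied by $A$. Logarithms are natural, and $\{i,j\}=\{1,2\}$ throughout.

The messages $M_1,M_2$ are independent and uniform. On $[0,T]$, terminal $i$ sends an intensity $x_i(t)\in[0,1]$ that is a predictable function of $M_i$ and of the photons it has detected. The duty cycle is limited by $\int_0^T x_i(t)\,dt\le\sigma_iT$. Our converses use this constraint only in expectation.

Each terminal detects photons at intensity $s+x_1+x_2$. Since encoders adapt, the joint law of the two outputs matters. Photons are detected simultaneously by both terminals at an intensity $\kappa$, and by each terminal alone at intensity $s+x_1+x_2-\kappa$.

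\begin{defi}
The Poisson TWC has \emph{independent dark currents} if $\kappa=\omega(x_1+x_2)$ with $\omega\in\{0,1\}$. It has a \emph{common dark current} if $\kappa=s+x_1+x_2$.
\end{defi}

The case $\omega=1$ is the channel $\Phi_{Y_i}=\Phi_{X_1}+\Phi_{X_2}+\Phi_{Z_i}$ of \cite{SeoCVA2020}, with independent dark count processes $\Phi_{Z_1},\Phi_{Z_2}$. In the case $\omega=0$, the signal photons are also generated separately at the two detectors. The capacity region $\Cp$ is the closure of the set of rate pairs, in nats per unit time, at which both error probabilities can be made to vanish. For weights $\mu=(\mu_1,\mu_2)$ and a region $\mathcal R$, let
\[
\Sigma_\mu(\mathcal R)=\max_{(R_1,R_2)\in\mathcal R}(\mu_1R_1+\mu_2R_2).
\]

\subsection{Binary-Input Channels}
Consider a binary-input channel with output laws $P_0,P_1$, and let $P_m=(1-m)P_0+mP_1$. Its \emph{Fisher function} is $F(m)=\sum_y(P_1(y)-P_0(y))^2/P_m(y)$. The mutual information $g(m)$ for a Bern$(m)$ input satisfies $g(0)=g(1)=0$ and $g''=-F$. Integration gives two facts.
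\begin{enumerate}
\item[(F1)] If $F\ge K$, then $g(m)\ge Km(1-m)/2$ and $D(P_{m'}\|P_m)\ge K(m'-m)^2/2$. If $F\le K$, the reverse inequalities hold.
\item[(F2)] For two channels, $F\le\tilde F+\epsilon$ with $\epsilon\ge0$ implies $g\le\tilde g+\epsilon/8$, and $|F-\tilde F|\le\epsilon$ implies $|g'-\tilde g'|\le\epsilon/2$.
\end{enumerate}
The statements about $g$ hold for any function that vanishes at $0$ and $1$ and has second derivative $-F$.

\subsection{Shannon's Inner and Outer Bounds}
With $\phi(y)=y\log y$, define for $x\in\{0,1\}$
\[
g_x(m)=m\phi(s+x+1)+(1-m)\phi(s+x)-\phi(s+x+m).
\]
Then $g_x''(m)=-1/(s+x+m)$, and
\begin{equation}\label{eq:gexp}
g_0(m)=\frac{m-m^2}{2s}-\frac{m-m^3}{6s^2}+\frac{m-m^4}{12s^3}+O(s^{-4}).
\end{equation}
This expansion may be differentiated in $m$, and it gives $g_1$ when $s$ is replaced by $s+1$. For a law $\nu$ of $(X_1,X_2)\in\{0,1\}^2$, put
\[
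p_i=\E X_i,\quad c=\Cov(X_1,X_2),\quad v_i=\Var(\E[X_i|X_j]),\quad I_i(\nu)=\E\,g_{X_j}(\E[X_i|X_j]),
\]
and let $\nu^\times$ be the product of its marginals. Shannon's outer bound $\Rout$ is the union of the rectangles $[0,I_1(\nu)]\times[0,I_2(\nu)]$ over all $\nu$ with $p_i\le\sigma_i$. His inner bound $\Rin$ is the closed convex hull of those rectangles for which $\nu$ is a product law. It is achievable without adaptation \cite{Shannon1961,SeoCVA2020}. The inclusion $\Cp\subseteq\Rout$ is checked in Sec.~\ref{subsec:dmc}.

For $\sigma_1,\sigma_2\in(0,1/2)$ and positive weights, write
\[
a_i=\sigma_i(1-\sigma_i),\quad \Gamma_1=\sum_i\mu_i(1-2\sigma_i),\quad \Gamma_2=\frac{\mu_1}{a_2}+\frac{\mu_2}{a_1},\quad \Gamma=\frac{\Gamma_1^2}{8\Gamma_2}>0 .
\]

\begin{prop}\label{prop:shannon}
(a) For all $s>0$, each point of $\Rout$ exceeds some point of $\Rin$ by at most $1/(32s^3)$ in each coordinate.

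(b) For fixed $\sigma_1,\sigma_2\in(0,1/2)$ and $\mu_1,\mu_2>0$, we have $\Sigma_\mu(\Rout)-\Sigma_\mu(\Rin)=(\Gamma+o(1))s^{-3}$ as $s\to\infty$. For large $s$, the value $\Sigma_\mu(\Rin)$ is attained at $p_i=\sigma_i$.
\end{prop}
\begin{IEEEproof}
Taylor's formula at $p_1$ gives, for some $\bar F$ between the smallest and largest values of $-g_x''$,
\begin{equation}\label{eq:taylor}
I_1(\nu)=I_1(\nu^\times)+(g_1'-g_0')(p_1)\,c-\bar Fv_1/2.
\end{equation}
We have $|c|\le\sqrt{v_1}/2$ and $\bar F\ge1/(s+2)$, while $|g_1'-g_0'|\le1/(2s(s+1))$ by (F2). Maximizing over $v_1$ bounds the sum of the last two terms by $(s+2)/(32s^2(s+1)^2)\le1/(32s^3)$. This proves (a).

By \eqref{eq:gexp}, the derivative of $\sum_i\mu_iI_i(\nu^\times)$ in $p_i$ is $\mu_i(1-2p_i)/(2s)+O(s^{-2})$. So for large $s$ the inner bound is maximized at $p_i=\sigma_i$, and by the estimate just proved the maximizers of the outer bound have $p_i\to\sigma_i$. Also $v_i=c^2/(p_j(1-p_j))$ and
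\begin{equation}\label{eq:slope}
(g_1'-g_0')(p)=-(1-2p)/(2s^2)+O(s^{-3}).
\end{equation}
The gap is therefore asymptotic to $\max_c[-\Gamma_1c/(2s^2)-\Gamma_2c^2/(2s)]=\Gamma s^{-3}$.
\end{IEEEproof}

Thus the outer bound relies on a covariance of order $1/s$ being available at little or no cost. We will show that it is not.

\section{Poisson TWC With Independent Dark Currents}\label{sec:indep}
In this section and in Appendix~\ref{app:cov}, the letter $C$ and the symbol $O(\cdot)$ stand for absolute constants, which may change from line to line.

\subsection{Reduction to a Discrete-Time Binary TWC}\label{subsec:dmc}
For $\Delta\le1/(2s+4)$, the \emph{$\Delta$-channel} is the memoryless TWC with binary inputs and outputs given by
\[
\Pb(Y_i=1|x_1,x_2)=\Delta(s+x_1+x_2),\qquad \Pb(Y_1=Y_2=1|x_1,x_2)=\Delta\kappa .
\]
A code of length $n$ for it may use private randomness, which together with $M_i$ forms the variable $W_i$. It may also use common randomness $\Omega$. The variables $W_1,W_2,\Omega$ are independent, and $X_{it}$ is a function of $(W_i,\Omega,Y_i^{t-1})$. All information quantities and all conditional expectations at a time $t$ are conditioned on $\Omega$, which we suppress. Let
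\[
r_i=\tfrac1nH(M_i),\qquad h_i=\tfrac1nH(M_i|W_j,Y_j^n),
\]
and let $\nu$ be the law of $(X_{1t},X_{2t})$ averaged over $t$ and $\Omega$. The next lemma is valid for each of our choices of $\kappa$.

\begin{lem}\label{lem:reduce}
If $(R_1,R_2)$ is achievable on the Poisson TWC, there is a sequence of codes for the $\Delta$-channel with $r_i\to\Delta R_i$, $h_i\to0$, and $p_i\le\sigma_i$.
\end{lem}
\begin{IEEEproof}
Generate the photons by thinning \cite{Ogata1981}. Let $\Omega$ be a Poisson clock of rate $1/\Delta$. At each tick, draw $(Y_1,Y_2)$ with the probabilities above, evaluated at the current intensities. These probabilities are affine in the intensities, so terminal $i$ may replace $x_i$ by a privately drawn Bern$(x_i)$ bit. Set the inputs to zero after time $T$, and keep the first $n=\lceil(T+T^{2/3})/\Delta\rceil$ ticks. They cover $[0,T]$ with probability tending to one, so Fano's inequality gives $h_i\to0$. By predictability, $\E\sum_tX_{it}\le\Delta^{-1}\E\int_0^Tx_i\,dt\le n\sigma_i$.
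\end{IEEEproof}

Given $X_j=x$, the channel $X_i\to Y_j$ has Fisher function
\[
F_x^\Delta(m)=\frac{\Delta}{(s+x+m)(1-\Delta(s+x+m))}.
\]
Let $g_x^\Delta$ be its mutual information, and define $I_i^\Delta$ from $g_x^\Delta$ as $I_i$ was defined from $g_x$. With $W=(W_1,W_2)$, the chain rule and the concavity of $g_x^\Delta$ give
\begin{align}
r_i-h_i\le\tfrac1nI(W_i;Y_j^n|W_j)
&=\frac1n\sum_t\big[I(X_{it};Y_{jt}|W_j,Y_j^{t-1})-I(X_{it};Y_{jt}|W,Y_j^{t-1})\big]\nonumber\\
&\le I_i^\Delta(\nu)-\frac1n\sum_tI(X_{it};Y_{jt}|W,Y_j^{t-1}).\label{eq:basic}
\end{align}
By (F2), $g_x^\Delta/\Delta=g_x+O(\Delta)$. Letting $\Delta\to0$ proves $\Cp\subseteq\Rout$.

\subsection{Rate Loss and Input Covariance}
From now on $s$ is large, $\Delta=s^{-4}$, and $u=\Delta/s$. Then
\begin{equation}\label{eq:Fy}
F_x^\Delta(m)=u\big[1-(x+m)/s+O(s^{-2})\big]\in[u/2,2u].
\end{equation}
For processes indexed by $t$, write $\langle f,f'\rangle=\frac1n\sum_t\E f_tf'_t$ and $\|f\|^2=\langle f,f\rangle$.

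\begin{defi}
The \emph{loss} of a code is $\ell=\ell_1+\ell_2$, where $\ell_i=(I_i^\Delta(\nu)-r_i+2h_i)/u+v_i$.
\end{defi}

By \eqref{eq:basic} and (F1),
\begin{equation}\label{eq:loss}
\ell_i\ge\tfrac14\big\|X_{it}-\E[X_{it}|W,Y_j^{t-1}]\big\|^2+h_i/u+v_i .
\end{equation}
The first term measures how much of $X_i$ is spent on forwarding receiver noise instead of the message.

\begin{thm}\label{thm:cov}
There are absolute constants $C,s_0,\gamma_0>0$ with the following property. Let the dark currents be independent, $s\ge s_0$, and $s^{-1/2}\log s\le\gamma\le\gamma_0$. Then every code for the $\Delta$-channel with $\Delta=s^{-4}$ satisfies
\[
|c|\le C\left(\frac\gamma s+\frac{\ell}{\gamma^2}+\sqrt{\frac{\ell}{\gamma s}}\,\log s\right).
\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:cov}.
\end{IEEEproof}

Shannon's outer bound uses only $|c|\le\sqrt\ell$. The point of Thm.~\ref{thm:cov} is that the coefficient of $\sqrt\ell$ tends to zero.

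\subsection{Weighted Sum Capacity}
\begin{thm}\label{thm:main}
There are absolute constants $C,s_0$ such that the Poisson TWC with independent dark currents satisfies
\[
0\le\Sigma_\mu(\Cp)-\Sigma_\mu(\Rin)\le\frac{C\log s}{\sqrt\eta\;s^{7/2}}
\]
for all $s\ge s_0$, $\sigma_1,\sigma_2\in[0,1]$, $\eta\in(0,1]$, and $\mu_1,\mu_2\in[\eta,1]$.
\end{thm}
\begin{IEEEproof}
Let $\gamma=\log s/\sqrt{\eta s}$, so that the claimed bound is $C\gamma s^{-3}$. If $\gamma>\gamma_0$, it follows from Prop.~\ref{prop:shannon}(a). Otherwise take the codes of Lem.~\ref{lem:reduce}.

Formula \eqref{eq:taylor} also holds for $g_x^\Delta$. With \eqref{eq:Fy} and (F2), it gives $I_i^\Delta(\nu)\le I_i^\Delta(\nu^\times)+Cu|c|/s-uv_i/4$. Since $\ell_i\ge v_i$, we get
\[
r_i-2h_i=I_i^\Delta(\nu)-u(\ell_i-v_i)\le I_i^\Delta(\nu^\times)+Cu|c|/s-u\ell_i/4 .
\]
Take the weighted sum and apply Thm.~\ref{thm:cov}:
\[
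\frac1u\sum_i\mu_i\big(r_i-2h_i-I_i^\Delta(\nu^\times)\big)\le\frac{C\gamma}{s^2}+\frac{C\eta\ell}{\log^2s}+\frac{C\log s}{s}\sqrt{\frac{\ell}{\gamma s}}-\frac{\eta\ell}4 .
\]
For large $s_0$, the second term is at most $\eta\ell/8$. Maximizing over $\ell\ge0$ then bounds the right side by
\[
\frac{C\gamma}{s^2}+\frac{C\log^2s}{\eta\gamma s^3}=O(\gamma s^{-2}).
\]
Multiply by $u/\Delta=1/s$ and pass to the limit along the codes. Since $I_i^\Delta/\Delta=I_i+O(s^{-4})$ and $\nu^\times$ meets the duty cycle limits, $\mu_1R_1+\mu_2R_2\le\Sigma_\mu(\Rin)+O(\gamma s^{-3})$.
\end{IEEEproof}

\begin{cor}\label{cor:exp}
Fix $\sigma_1,\sigma_2\in(0,1/2)$ and $\mu_1,\mu_2>0$. With independent dark currents, as $s\to\infty$,
\[
\Sigma_\mu(\Cp)=\sum_i\mu_ia_i\left[\frac1{2s}-\frac{1+\sigma_i+3\sigma_j}{6s^2}+\frac{1+\sigma_i+\sigma_i^2+10\sigma_j+4\sigma_i\sigma_j}{12s^3}\right]+O_\mu\!\left(\frac{\log s}{s^{7/2}}\right),
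\]
and $\Sigma_\mu(\Rout)-\Sigma_\mu(\Cp)=(\Gamma+o(1))s^{-3}$.
\end{cor}
\begin{IEEEproof}
By Prop.~\ref{prop:shannon}(b), $\Sigma_\mu(\Rin)=\sum_i\mu_i[(1-\sigma_j)g_0(\sigma_i)+\sigma_jg_1(\sigma_i)]$ for large $s$. Insert \eqref{eq:gexp} and use Thm.~\ref{thm:main}. The last claim combines Thm.~\ref{thm:main} with Prop.~\ref{prop:shannon}(b).
\end{IEEEproof}

In this setting, adaptation recovers only a vanishing fraction of the gap between Shannon's bounds. The expansion also shows that the one-way rectangle of \cite{SeoCVA2020} exceeds $\Sigma_\mu(\Cp)$ by $\sum_i\mu_ia_i\sigma_j/(2s^2)+O(s^{-3})$. To leading order, the gap computed there is all slack in the outer bound.

\section{Poisson TWC With a Common Dark Current}\label{sec:common}
The regions $\Rin$ and $\Rout$ do not depend on $\kappa$. The next result shows that the third-order term of $\Sigma_\mu(\Cp)$ does.

\begin{thm}\label{thm:common}
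Fix $\sigma_1,\sigma_2\in(0,1/2)$ and $\mu_1,\mu_2>0$. With a common dark current, as $s\to\infty$,
\[
\big(\tfrac34\Gamma-o(1)\big)s^{-3}\le\Sigma_\mu(\Cp)-\Sigma_\mu(\Rin)\le(\Gamma+o(1))s^{-3}.
\]
\end{thm}
\begin{IEEEproof}
The upper bound is Prop.~\ref{prop:shannon}(b). For the lower bound, see Appendix~\ref{app:common}.
\end{IEEEproof}

\section{Discussion and Open Problems}
For independent dark currents and fixed positive weights, we have lowered the bound on the adaptation gain from $O(s^{-2})$ to $O(s^{-7/2}\log s)$. We have no positive lower bound on this gain, and we do not claim that the exponent $7/2$ is optimal. Finding the true order is the main open question.

The dependence on $\eta$ is a second limitation. Thm.~\ref{thm:main} gives $o(s^{-3})$ only when $\eta s/\log^2s\to\infty$, so it concerns the corner of the nearly rectangular capacity region. On the sides that are almost parallel to the axes, we have only the $O(s^{-3})$ estimate of Prop.~\ref{prop:shannon}(a). One direction of transmission is cheap there and could carry feedback, and it would be useful to know whether this changes the order of the gain.

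\appendices
\section{Proof of Thm.~\ref{thm:cov}}\label{app:cov}
We build a chain of observers of the channel. The first is barely better informed than the true receivers, so it can hardly predict the inputs. The last makes the inputs conditionally independent. The covariance $c$ is then a sum of martingale increments along the chain, which we bound one at a time.

Write $X_t=(X_{1t},X_{2t})$ and $Y_t=(Y_{1t},Y_{2t})$, and put
\[
\theta=\frac{3}{\gamma s},\qquad q=\frac{2u\theta}{\gamma^2},\qquad \delta_k=2^{k-J}\quad(0\le k\le J+1).
\]
Here $J$ is the largest integer with $\delta_0\ge C_0\gamma^2$, for an absolute constant $C_0\ge1$ chosen below. We take $\gamma_0$ small and $s_0$ large. Then $0\le J\le\log_2s$, $\delta_0<2C_0\gamma^2$, $1/s\le\gamma^2$, and $3/s\le\theta\le1/2$.

\subsection{The Observers}
We generate each use of the $\Delta$-channel as follows. Draw a type $\tau$ uniformly from $\{1,2,3\}$.
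\begin{itemize}
\item If $\tau=i\in\{1,2\}$, set $Y_i=0$, and set $Y_j=1$ with probability $3\Delta(1-\theta)(s+X_i)$.
\item If $\tau=3$, draw a side $\varsigma$ uniformly from $\{1,2\}$. Given $\varsigma=i$, draw a ternary variable $E$. With probability $6\Delta(\theta(s+X_i)-\omega)$, let $E=1$ and $(Y_i,Y_j)=(0,1)$. With probability $6\Delta$, let $E=2$ and $(Y_i,Y_j)=(X_i,\omega)$. Otherwise let $E=0$ and $Y=(0,0)$.
\end{itemize}
Then
\begin{equation}\label{eq:V}
\Pb(Y_j=1|X,\tau=3)=3\Delta(\theta(s+X_i)+X_j),
\end{equation}
and $\Pb(Y_1=Y_2=1|X)=\Delta\omega(X_1+X_2)$. Averaging over $\tau$ therefore recovers the $\Delta$-channel.

Let $B_i=Y_j1\{\tau=i\}$, and call $B=(\tau,B_1,B_2)$ the \emph{bulk}. The bit $B_i$ has mean $\Delta(1-\theta)(s+X_i)$ given $X$. So its law depends only on $X_i$, and its Fisher function is at least $u/4$.

Next we add observations that the terminals never see. A \emph{probe of $i$} is a fresh bit that equals $1$ with probability $(1-\gamma X_i)/2$. In a slot of type $3$, an independent selector chooses at most one of the following actions.
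\begin{itemize}
\item For each $i$, with probability $q$: probe $i$, and if the result is $1$, also probe $j$.
\item For each $i$ and each \emph{level} $k\in\{0,\dots,J\}$, with probability $\delta_kq$: probe $i$ only.
\end{itemize}
These probabilities sum to at most $6q<1$. Let $Z^{[k]}$ consist of the selector and the results, except that results of single probes of level above $k$ are withheld. The variables $Z^{[k]},\varsigma,E$ are void when $\tau\ne3$. Define
\[
O^{[k]}=(B,Z^{[k]})\quad(0\le k\le J),\qquad O^{[J+1]}=(O^{[J]},\varsigma,E).
\]

Call $\tilde O=(O,O')$ a \emph{one-sided extension} of $O$ on side $i$ if the law of $O'$ given $(O,X)$ does not depend on $X_j$. Each $O^{[k+1]}$ arises from $O^{[k]}$ by two such extensions. For $k<J$, reveal the result of a level $k+1$ probe of $1$, and then that of a level $k+1$ probe of $2$. For $k=J$, first reveal $\varsigma$, together with $E$ if $\varsigma=1$, and then reveal $E$ if $\varsigma=2$. An \emph{observer} is any member of this chain, including the intermediate ones. We need three properties.

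\emph{1) Product form.} Every draw that an observer records depends on at most one input. Hence its transition law factors as $P_x(o)=\alpha_1(o,x_1)\alpha_2(o,x_2)$. For $f\in[0,1]^2$, let $P_f$ be the output law under independent Bern$(f_i)$ inputs. It has the same factorization, with $\alpha_i$ extended affinely.

\emph{2) Weak dependence on the inputs.} The ratios $P_x(o)/P_{x'}(o)$ are bounded. The divergence $\chi^2(P_x\|P_{x'})$ is $O(u)$ given $\tau\ne3$. Given $\tau=3$ it is $O(u\theta)$, because the probes contribute $O(q\gamma^2)$ and $E$ contributes $O(\Delta\theta/s)$. Thus mixtures over input laws $\nu',\nu''$ satisfy $\chi^2(P_{\nu'}\|P_{\nu''})\le Cu\|\nu'-\nu''\|_1^2$. Let $\F$ be a $\sigma$-field generated by variables available before slot $t$. It follows that
\begin{gather}
D(P_x\|P_f)\le Cu|x-f|^2,\label{eq:w1}\\
I(X_t;O_t|\F)\le Cu\,\E|X_t-\E[X_t|\F]|^2,\qquad I(X_{it};O_t|\F)\le Cu\,\E\Var(X_{it}|\F).\label{eq:w2}
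\end{gather}
The last inequality is (F1), since the channel $X_{it}\to O_t$ given $\F$ has Fisher function $O(u)$. The same bounds hold for $B$, and for an observer paired with a conditionally independent copy of $B$.

\emph{3) Fisher functions.} Condition on $\tau=3$ and $X_j=x$. By \eqref{eq:V}, the channel $X_i\to Y_j$ has Fisher function
\[
F_V(m)=\frac{3u\theta\,(1+O(s\Delta))}{1+m/s+\gamma x/3}=3u\theta\big(1-\gamma x/3+O(\gamma^2)\big).
\]
One probe has Fisher function $\gamma^2/(1-\gamma^2m^2)$, and $Z^{[k]}$ contains a probe of $i$ with probability $q[1+(1-\gamma x)/2+\sum_{l\le k}\delta_l]$. So the channel $X_i\to Z^{[k]}$ has
\[
F_Z(m)=\frac{3u\theta(1-\gamma x/3)+2u\theta\sum_{l\le k}\delta_l}{1-\gamma^2m^2}.
\]
The double probe thus imitates the dependence of $F_V$ on $x$. Since $\delta_k\le\sum_{l\le k}\delta_l\le2\delta_k$ and $F_V\le4u\theta$, a large enough $C_0$ ensures
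\begin{equation}\label{eq:lessnoisy}
\min_mF_Z(m)\ge(1+\delta_k/4)\max_mF_V(m).
\end{equation}
Now average over $\tau$. Given $X_j=x$, the Fisher function $F_x^{[k]}$ of $X_i\to O^{[k]}$ equals
\[
u(1-\theta)\big(1-m/s+O(s^{-2})\big)+u\theta\big(1-\gamma x/3+O(\delta_k)\big).
\]
We have $\theta\gamma/3=1/s$ and $s^{-2}\le\theta/s\le\theta\delta_k$. Comparison with \eqref{eq:Fy} therefore gives
\begin{equation}\label{eq:excess}
F_x^{[k]}\le F_x^\Delta+Cu\theta\delta_k .
\end{equation}
This also holds for $k=J+1$, because $\delta_{J+1}=2$ and slots of type $3$ contribute $O(u\theta)$.

\subsection{Little Noise Is Forwarded}
\begin{lem}\label{lem:hyper}
Let $Q$ be the law of $(Y_1,Y_2)$ given any input pair. Every law $P$ on $\{0,1\}^2$ satisfies $D(P_{Y_1}\|Q_{Y_1})+D(P_{Y_2}\|Q_{Y_2})\le\frac53D(P\|Q)$.
\end{lem}
\begin{IEEEproof}
We use the General Hypercontractivity Theorem of \cite[Chap.~10]{ODonnell2014}. It says that if every outcome of a finite probability space has probability at least $\alpha$, and if $r>2$ and $\rho^2\le\alpha^{1-2/r}/(r-1)$, then $(\E f)^2+\rho^2\Var f\le\|f\|_{r/(r-1)}^2$ for all $f$.

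Take $\alpha=s^{-3}$ and $r=5/2$. The correlation coefficient of $Y_1$ and $Y_2$ under $Q$ has absolute value at most $3/s\le\frac23s^{-3/5}$. The Cauchy--Schwarz inequality then gives $\E_Qf_1(Y_1)f_2(Y_2)\le\|f_1\|_{5/3}\|f_2\|_{5/3}$. The passage to divergences is standard. The functions $f_i=(P_{Y_i}/Q_{Y_i})^{3/5}$ have norm one, so
\[
D(P\|Q)\ge\E_P\log(f_1f_2)-\log\E_Qf_1f_2\ge\tfrac35\sum_iD(P_{Y_i}\|Q_{Y_i}).
\]
\end{IEEEproof}

\begin{lem}\label{lem:noise}
Every observer satisfies $\sum_tI(X_t;O_t|W,O^{t-1})\le Cnu\ell$.
\end{lem}
\begin{IEEEproof}
Let $G_t$ be a copy of $B_t$, drawn from $X_t$ independently of everything else and not fed back. Put
\[
\Lambda=I(Y^n;G^n|W)=\sum_tI(X_t;G_t|W,G^{t-1}).
\]
The pair $(W,Y_j^{t-1})$ determines $X_{jt}$, and by \eqref{eq:loss} it predicts $X_{it}$ with average squared error at most $4\ell$. So \eqref{eq:w2} gives
\[
I(Y_j^n;G^n|W)\ge\sum_tI(Y_j^{t-1};G_t|W,G^{t-1})=\Lambda-\sum_tI(X_t;G_t|W,G^{t-1},Y_j^{t-1})\ge\Lambda-Cnu\ell .
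\]
Expanding along $Y_j$ instead,
\[
I(Y_j^n;G^n|W)\le\sum_tI(Y_{jt};Y_i^{t-1}|W,Y_j^{t-1})+\sum_tI(Y_{jt};G^n|W,Y^{t-1}).
\]
The first sum equals $\sum_tI(X_{it};Y_{jt}|W,Y_j^{t-1})$, which is at most $nu\ell$ by \eqref{eq:basic}. Add the inequalities for $j=1,2$, and apply Lem.~\ref{lem:hyper} to the law of $Y_t$ given $(W,Y^{t-1},G^n)$. This yields
\[
2\Lambda-Cnu\ell\le\tfrac53\sum_tI(Y_t;G^n|W,Y^{t-1})=\tfrac53\Lambda .
\]
Hence $\Lambda\le Cnu\ell$. By (F1) applied to the copy of $B_i$, we obtain $\|X_{it}-\E[X_{it}|W,G^{t-1}]\|^2\le C\ell$.

Finally, the chain rule gives
\[
\sum_tI(X_t;O_t,G_t|W,O^{t-1},G^{t-1})=\sum_tI(X_t;O_t|W,O^{t-1})+I(X^n;G^n|W,O^n),
\]
and the left side is at most $Cnu\ell$ by \eqref{eq:w2}.
\end{IEEEproof}

\subsection{Replacing a Receiver by an Observer}
The next lemma compares an output $V$ with a less noisy output $Z$. The conditioning may depend on the noise in $V$, as happens under feedback.

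\begin{lem}\label{lem:slot}
Let $X,V$ be binary and let $\G_0\subseteq\dots\subseteq\G_L$ be $\sigma$-fields. Let $Z$ be finite-valued and conditionally independent of $\G_L$ given $X$. Let $y(m)=y_0+\beta m$ with $0<\beta\le y_0\le1/4$, and let $K=1/(y_0(1-y_0))$. Suppose the Fisher function of $X\to Z$ is at least $(1+\delta)K\beta^2$, where $0<\delta\le1$. Then, for every $\mathcal L\subseteq\{1,\dots,L\}$,
\[
\sum_{l\in\mathcal L}\big[I(V;\G_l|\G_{l-1})-I(Z;\G_l|\G_{l-1})\big]\le\frac C\delta\,\E\,d(\pi^*\|y(X)),
\]
where $\pi^*=\Pb(V=1|\G_L,X)$ and $d$ is the binary divergence.
\end{lem}
\begin{IEEEproof}
Let $\pi_l=\E[V|\G_l]$, $m_l=\E[X|\G_l]$, $y_1=y(1)$, and $e=\E\,d(\pi^*\|y(X))$. Then $I(V;\G_l|\G_{l-1})=\E\,d(\pi_l\|\pi_{l-1})$. Split
\[
d(z'\|z)=\int_z^{z'}\frac{z'-w}{w(1-w)}\,dw=d_{\rm in}(z'\|z)+d_{\rm out}(z'\|z)
\]
according to whether or not $w\in[y_0,y_1]$.

The part $d_{\rm out}$ is the Bregman divergence of the convex function $\psi(z)=d_{\rm out}(z\|y_0)$. For all $w\in[y_0,y_1]$ we have $0\le\psi(z)\le d(z\|w)$. Since $(\pi_l)$ is a martingale,
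\begin{equation}\label{eq:out}
\sum_{l=1}^L\E\,d_{\rm out}(\pi_l\|\pi_{l-1})\le\E\psi(\pi_L)\le\E\psi(\pi^*)\le e .
\end{equation}

For the other part, consider the nonnegative martingale $\rho_l=\pi_l+\beta(1-m_l)$, and let $H_l=(\sqrt{\rho_l}-\sqrt{\rho_{l-1}})^2$. The Bregman divergence $b(z',z)=z'\log(z'/z)-z'+z$ is at least $(\sqrt{z'}-\sqrt z)^2$. It does not increase when the same positive number is added to both arguments. Hence
\begin{equation}\label{eq:hell}
\sum_{l=1}^L\E H_l\le\E\,b(\rho_L,y_1)\le\E\,b\big(\pi^*+\beta(1-X),y_1\big)\le\E\,b(\pi^*,y(X))\le e .
\end{equation}

We claim that
\begin{equation}\label{eq:in}
d_{\rm in}(\pi_l\|\pi_{l-1})\le\tfrac12(1+\delta)K\beta^2(m_l-m_{l-1})^2+CH_l/\delta .
\end{equation}
The left side vanishes unless $\min(\pi_l,\pi_{l-1})\le y_1$, so assume this. Then $\min(\rho_l,\rho_{l-1})\le3y_0$. With $z=\rho_l-\rho_{l-1}$, it follows that
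\[
H_l\ge\frac{z^2}{12y_0+2|z|},\qquad \pi_l-\pi_{l-1}=\beta(m_l-m_{l-1})+z .
\]
If $|z|\le y_0$, then $Kz^2\le CH_l$, and \eqref{eq:in} follows from
\[
d_{\rm in}\le\tfrac K2(\pi_l-\pi_{l-1})^2\le\tfrac K2\big[(1+\delta)\beta^2(m_l-m_{l-1})^2+(1+1/\delta)z^2\big].
\]
If $|z|>y_0$, then $d_{\rm in}\le K\beta|\pi_l-\pi_{l-1}|\le\frac83|z|\le CH_l$. This proves \eqref{eq:in}.

By (F1), the expectation of the first term on the right of \eqref{eq:in} is at most $I(Z;\G_l|\G_{l-1})$. Sum over $\mathcal L$ and use \eqref{eq:out} and \eqref{eq:hell}, whose summands are nonnegative.
\end{IEEEproof}

Define the \emph{deficit} of an observer by
\[
\zeta(O)=\sum_j\Big[\big\|X_{jt}-\E[X_{jt}|W_j,O^{t-1}]\big\|^2+\frac{H(M_i|W_j,O^n)}{nu}\Big].
\]
It measures how far the observer, when given $W_j$, falls short of encoding and decoding as terminal $j$ does. It does not increase along the chain.

\begin{lem}\label{lem:deficit}
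For $0\le k\le J$, we have $\zeta(O^{[k]})\le C\ell/\delta_k$.
\end{lem}
\begin{IEEEproof}
By symmetry, consider the term $j=2$. Write $O=O^{[k]}$, $Z=Z^{[k]}$, and $V_t=Y_{2t}1\{\tau_t=3\}$, so that $(B_t,V_t)$ determines $Y_{2t}$. Let $\xi_t=B_{2t}$ for $t\le n$, and let $\xi_{n+1}=M_1$. For $0\le l\le n$, put
\[
\Psi_l=\sum_{t=1}^{n+1}H\big(\xi_t\,\big|\,W_2,B^{t-1},V^{\min(l,t-1)},Z_{l+1}^{t-1}\big).
\]
The conditioning in $\Psi_n$ determines $Y_2^{t-1}$, and hence $X_{2t}$. Therefore
\begin{align}
\Psi_0-\Psi_n&\ge\sum_{t\le n}I(X_{2t};B_{2t}|W_2,O^{t-1})+H(M_1|W_2,O^n)-nh_1\nonumber\\
&\ge\frac{nu}8\big\|X_{2t}-\E[X_{2t}|W_2,O^{t-1}]\big\|^2+H(M_1|W_2,O^n)-nu\ell.\label{eq:psi}
\end{align}

Fix $l\ge1$, and for $t>l$ let $\F_t=\sigma(W_2,B^{t-1},V^{l-1},Z_{l+1}^{t-1})$. Then
\[
\Psi_{l-1}-\Psi_l=\sum_{t>l}\big[I(V_l;\xi_t|\F_t)-I(Z_l;\xi_t|\F_t)\big].
\]
The summands correspond to every other step of the filtration
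\[
\F_{l+1}\subseteq\F_{l+1}\vee\sigma(\xi_{l+1})\subseteq\F_{l+2}\subseteq\dots\subseteq\F_{n+1}\vee\sigma(\xi_{n+1}).
\]
Its first member determines $\tau_l$ and $X_{2l}$. On $\{\tau_l\ne3\}$, both $V_l$ and $Z_l$ are constant.

On $\{\tau_l=3,X_{2l}=x\}$, apply Lem.~\ref{lem:slot} with $X=X_{1l}$, $y(m)=3\Delta(\theta(s+m)+x)$, and $\delta=\delta_k/4$. The Fisher condition is \eqref{eq:lessnoisy}. The independence condition holds because the probes are not fed back. By convexity, the resulting divergence can only grow if the conditioning in $\pi^*$ is enlarged to $(W,O^n,Y^{l-1})$. On the event considered, $y(X_{1l})=\Pb(V_l=1|W,O^l,Y^{l-1})$. Hence
\[
\Psi_{l-1}-\Psi_l\le\frac C{\delta_k}I(V_l;O_{l+1}^n|W,O^l,Y^{l-1})\le\frac C{\delta_k}\sum_{t=l+1}^nI(Y_l;O_t|W,O^{t-1},Y^{l-1}).
\]
Sum over $l$ and exchange the two sums. By Lem.~\ref{lem:noise},
\[
\Psi_0-\Psi_n\le\frac C{\delta_k}\sum_tI(Y^{t-1};O_t|W,O^{t-1})=\frac C{\delta_k}\sum_tI(X_t;O_t|W,O^{t-1})\le\frac{Cnu\ell}{\delta_k}.
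\]
Together with \eqref{eq:psi}, this proves the lemma.
\end{IEEEproof}

\subsection{The Observers' Predictions}
Let $U_i(O)$ denote the process $\E[X_{it}|O^{t-1}]$.

\begin{lem}\label{lem:pred}
For $0\le k\le J$, we have $\|U_i(O^{[k+1]})-p_i\|^2\le C(\theta\delta_k+\ell/\delta_k)$.
\end{lem}
\begin{IEEEproof}
Let $O=O^{[k+1]}$ and $m_t=\E[X_{it}|X_{jt},W_j,O^{t-1}]$. Let $\bar m_t$ be the function $\E_\nu[X_i|X_j=\cdot\,]$ evaluated at $X_{jt}$. Then
\begin{align*}
r_i-u\zeta(O)&\le\tfrac1nI(M_i;O^n|W_j)\\
&\le\frac1n\sum_t\big[I(X_{jt};O_t|W_j,O^{t-1})+I(X_{it};O_t|X_{jt},W_j,O^{t-1})\big]\\
&\overset{(a)}{\le}Cu\zeta(O)+Cu\theta\delta_k+\frac1n\sum_t\E\,g^\Delta_{X_{jt}}(m_t)\\
&\overset{(b)}{\le}Cu\zeta(O)+Cu\theta\delta_k+I_i^\Delta(\nu)-\frac u4\|m-\bar m\|^2 .
\end{align*}
Here (a) uses \eqref{eq:w2}, \eqref{eq:excess}, and (F2), and (b) uses $F_x^\Delta\ge u/2$. We have $I_i^\Delta(\nu)-r_i\le u\ell$ and $v_i\le\ell$, while $\zeta(O)\le C\ell/\delta_k$ by Lem.~\ref{lem:deficit}. The claim now follows from
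\[
\|U_i(O)-p_i\|^2\le\|m-p_i\|^2=\|m-\bar m\|^2+v_i .
\]
\end{IEEEproof}

\begin{lem}\label{lem:side}
If the observer $\tilde O$ is a one-sided extension of the observer $O$ on side $i$, then $\|U_j(\tilde O)-U_j(O)\|^2\le C\zeta(O)$.
\end{lem}
\begin{IEEEproof}
Take $i=1$. The transition law of $\tilde O$ has the form $\tilde P_x(\tilde o)=\tilde\alpha_1(\tilde o,x_1)\alpha_2(o,x_2)$. Let $f_t=(f_{1t},f_{2t})$, where $f_{1t}=\E[X_{1t}|W_1,O^{t-1}]$ and $f_{2t}=\E[X_{2t}|W_2,O^{t-1}]$. Define a law $\mathbb Q$ for $(W,\tilde O^n)$ by keeping the law of $W$ and drawing $\tilde O_t$ from $\tilde P_{f_t}$. The chain rule, convexity, and \eqref{eq:w1} give
\[
D(\Pb_{W,\tilde O^n}\|\mathbb Q)\le\sum_t\E\,D(\tilde P_{X_t}\|\tilde P_{f_t})\le Cnu\,\zeta(O).
\]

Under $\mathbb Q$, the likelihood of $\tilde O^{t-1}$ is the product of a function of $(W_1,\tilde O^{t-1})$ and a function of $(W_2,O^{t-1})$. So the posterior of $W_2$ depends only on $O^{t-1}$, and the same is true of $\hat f_t=\E_{\mathbb Q}[f_{2t}|\tilde O^{t-1}]$.

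Given $\tilde O^{t-1}$, the bit $B_{2t}$ has mean $\Delta(1-\theta)(s+U_{2t}(\tilde O))$ under $\Pb$, and mean $\Delta(1-\theta)(s+\hat f_t)$ under $\mathbb Q$. By data processing, the chain rule, and (F1),
\[
D(\Pb_{W,\tilde O^n}\|\mathbb Q)\ge D(\Pb_{\tilde O^n}\|\mathbb Q_{\tilde O^n})\ge\frac{nu}8\|U_2(\tilde O)-\hat f\|^2\ge\frac{nu}8\|U_2(\tilde O)-U_2(O)\|^2 .
\]
The last step holds because $U_{2t}(O)$ is the orthogonal projection of $U_{2t}(\tilde O)$ onto the functions of $O^{t-1}$.
\end{IEEEproof}

\subsection{Summing Along the Chain}
The output $Y_{it}$ is a function of $O^{[J+1]}_t$ and $X_{it}$. By induction, $X_{it}$ is a function of $W_i$ and the past of $O^{[J+1]}$. The product form then makes $W_1$ and $W_2$, and hence $X_{1t}$ and $X_{2t}$, conditionally independent given this past. Since martingale increments are orthogonal,
\begin{align*}
c&=\big\langle U_1(O^{[J+1]})-p_1,\,U_2(O^{[J+1]})-p_2\big\rangle\\
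&=\big\langle U_1(O^{[0]})-p_1,\,U_2(O^{[0]})-p_2\big\rangle+\sum_{O\to\tilde O}\big\langle U_1(\tilde O)-U_1(O),\,U_2(\tilde O)-U_2(O)\big\rangle ,
\end{align*}
where the sum runs over the $2(J+1)$ one-sided extensions.

Projections do not increase norms, so Lem.~\ref{lem:pred} bounds the first term by $C(\theta\delta_0+\ell/\delta_0)$ in absolute value. Consider an extension between $O^{[k]}$ and $O^{[k+1]}$. One of its two increments has squared norm at most $C\ell/\delta_k$, by Lems.~\ref{lem:deficit} and \ref{lem:side}. The other has squared norm at most $C(\theta\delta_k+\ell/\delta_k)$, by Lem.~\ref{lem:pred}. Their inner product is therefore at most $C(\sqrt{\theta\ell}+\ell/\delta_k)$ in absolute value. Summing over $k$,
\[
|c|\le C\big(\theta\delta_0+\ell/\delta_0+(J+1)\sqrt{\theta\ell}\,\big).
\]
Since $\theta=3/(\gamma s)$, $C_0\gamma^2\le\delta_0<2C_0\gamma^2$, and $J\le\log_2s$, this is Thm.~\ref{thm:cov}.

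\section{Proof of the Lower Bound in Thm.~\ref{thm:common}}\label{app:common}
Constants in this appendix may depend on $\sigma_1,\sigma_2$, and $\mu$. The scheme uses message points, as in Schalkwijk's two-way code \cite{Schalkwijk1982}, together with the posterior matching rule \cite{ShayevitzF2011}.

Hold the inputs constant on slots of length $\Delta=s^{-4}$, and let $Y_t$ indicate that slot $t$ contains a photon. Both terminals see $Y_t$. Use $n=\lfloor T_0/\Delta\rfloor$ slots, where $T_0=3\Gamma_1/(4\Gamma_2a_1a_2)$. Let $W_1,W_2$ be independent and uniform on $[0,1]$. Terminal $i$ sends $X_{it}=1$ exactly when $W_i$ lies below the $\sigma_i$-quantile of its law given $Y^{t-1}$. Thus $\E[X_{it}|Y^{t-1}]=\sigma_i$.

Only finitely many thresholds occur, so $W_i$ may be regarded as finite-valued. Shannon's inner bound for the derived channel $W\to Y^n$ \cite{Shannon1961} achieves the rates $R_i=I(W_i;Y^n|W_j)/(n\Delta)$. The duty cycle limits are enforced by adding an arbitrarily small fraction of idle time and switching off when the budget is spent. By the law of large numbers, the latter event has vanishing probability.

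Given $X_2=x$, one slot has Fisher function $\Delta(1+O(s\Delta))/(s+x+m)$. By (F2),
\begin{equation}\label{eq:rate}
R_1=\frac1n\sum_t\E\,g_{X_{2t}}(m_t)+O(s^{-4}),\qquad m_t=\E[X_{1t}|W_2,Y^{t-1}].
\end{equation}
We claim that, in $L^2$ and uniformly in $t\le n$,
\begin{equation}\label{eq:claim}
m_t-\sigma_1=-\frac{t\Delta}{s}\,a_1(X_{2t}-\sigma_2)+o(1/s).
\end{equation}

The probability $\Pb(Y_t=0|x)=e^{-\Delta(s+x_1+x_2)}$ is a function of $x_1$ times a function of $x_2$. The probability $\Pb(Y_t=1|x)$ is such a product multiplied by $e^{-\epsilon x_1x_2}$, where
\[
\epsilon=\log\frac{(s+1)^2}{s(s+2)}+O(s^2\Delta^2)=(1+o(1))s^{-2}.
\]
Fix $Y^{t-1}$, so that each $X_{1k}$ with $k\le t$ is a function of $W_1$. The law of $W_1$ given $(W_2,Y^{t-1})$ is then a law $\pi$ that does not depend on $W_2$, tilted by $\exp(-\epsilon\sum_{k<t}Y_kX_{2k}X_{1k})$. With $N=\sum_{k<t}Y_k$, Taylor's formula in $\epsilon$ gives
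\[
m_t=\E_\pi X_{1t}-\epsilon\sum_{k<t}Y_kX_{2k}\Cov_\pi(X_{1t},X_{1k})+O(\epsilon^2N^2).
\]
The law of $W_1$ given $Y^{t-1}$ is a mixture of these tilts, so it is within $O(\epsilon N)$ of $\pi$ in total variation. Under that law, $X_{1t}$ has variance $a_1$. Hence
\begin{equation}\label{eq:mt}
m_t=\E_\pi X_{1t}-\epsilon a_1NX_{2t}+O(\epsilon\Xi+\epsilon^2N^2),
\end{equation}
where $\Xi=\sum_{k<t}Y_k\big[1\{X_{2k}\ne X_{2t}\}+\Pb(X_{1k}\ne X_{1t}|Y^{t-1})\big]$.

Each $Y_k$ has conditional mean $\Delta(s+O(1))$. So $N=st\Delta+O(\sqrt s)$ in $L^2$, and $\E N^4=O(s^4)$. Threshold sets are nested, so Pinsker's inequality gives, for every $k\le n$,
\[
\Pb(X_{ik}\ne X_{i1})=\E\big|\Pb(X_{i1}=1|Y^{k-1})-\sigma_i\big|\le\sqrt{I(W;Y^n)/2}=O(s^{-1/2}).
\]
Here we used that each slot carries $O(\Delta/s)$ nats. It follows that
\[
\E\,\Xi\le\sum_i\Big(\E\big[N1\{X_{it}\ne X_{i1}\}\big]+\sum_{k<t}\E\big[Y_k1\{X_{ik}\ne X_{i1}\}\big]\Big)=O(s^{3/4}).
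\]
The first term is bounded by the Cauchy--Schwarz inequality, and the second by conditioning on $(W,Y^{k-1})$. Since $\Xi\le2N$, H\"older's inequality gives $\Xi=o(s)$ in $L^2$. Subtracting from \eqref{eq:mt} its conditional expectation given $Y^{t-1}$ now proves \eqref{eq:claim}.

Expand $g_{X_{2t}}$ at $\sigma_1$ in \eqref{eq:rate}, use \eqref{eq:slope} and \eqref{eq:claim}, and treat $R_2$ in the same way. With $z_t=t\Delta a_1a_2$, we obtain
\[
\mu_1R_1+\mu_2R_2-\Sigma_\mu(\Rin)=\frac1{ns^3}\sum_t\frac{\Gamma_1z_t-\Gamma_2z_t^2}2+o(s^{-3}).
\]
The points $z_t$ fill the interval $[0,3\Gamma_1/(4\Gamma_2)]$ evenly, so the average of the summands tends to $3\Gamma_1^2/(32\Gamma_2)=\frac34\Gamma$. This is the required bound.

\end{document}
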